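# A Short Proof that Safe Active Incremental Feature Selection Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe active incremental feature selection (SAIF), due to Ren, Huang, Huang and Qian, solves LASSO problems by moving features into and out of a small active set. Its central guarantee is that, after finitely many moves, the solutions of the sub-problem solve the full problem. We give a short, self-contained proof. One elementary inequality supplies everything needed about duality and the inner solver, and one potential gives all three parts of the theorem. The loss need not be strongly convex. The inequality also shows that deleting a feature by the duality gap test is a coordinate minimization step. This yields finite termination under the relaxed recruiting rule used in practice, and a short derivation of the running time bound.

## 1. Introduction

When features greatly outnumber samples, most coefficients of a LASSO solution are typically zero, and a solver should spend little time on them. SAIF (Ren et al., 2018) therefore optimizes over a small active set, which it revises by recruiting (ADD) and deleting (DEL) features. The sub-problems are solved only approximately, and a deleted feature may return. Theorem 3 of Ren et al., the safe guarantee, states that the process nevertheless reaches the optimum of the full problem.

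We recall the two lines of work behind this theorem before describing our proof.

### 1.1 Dynamic Screening

Let $X$ be an $n\times p$ matrix with columns $x_i$, $i\in\mathcal F=\{1,\dots,p\}$, and let $\lambda>0$. Let the loss $\mathbf f:\mathbb R^n\to[0,\infty)$ be convex with an $\alpha$-Lipschitz gradient $\mathbf f'$. Up to an additive constant, this includes the smooth strongly convex losses of Ren et al. It also includes the logistic loss. The primal and dual objectives are

$$P(\beta)=\mathbf f(X\beta)+\lambda\|\beta\|_1,\qquad D(\theta)=-\mathbf f^*(-\lambda\theta)=\inf_z\{\mathbf f(z)+\lambda\theta^Tz\}.$$

The function $D$ is concave, and $D(0)\ge0$. Unmarked norms are Euclidean.

For $\mathcal A\subseteq\mathcal F$, let $\mathbb R^{\mathcal A}$ be the vectors in $\mathbb R^p$ that vanish outside $\mathcal A$. Write $v(\mathcal A)$ for the minimum of $P$ on $\mathbb R^{\mathcal A}$ and $S_{\mathcal A}$ for the set of minimizers, which is nonempty because $P\ge\lambda\|\cdot\|_1$. The dual sub-problem maximizes $D$ on

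$$\Omega_{\mathcal A}=\{\theta:|x_i^T\theta|\le1\text{ for all }i\in\mathcal A\}.$$

Call $\hat\theta(\beta)=-\mathbf f'(X\beta)/\lambda$ the *residual* of $\beta$. The KKT condition for coordinate $i$ is

$$|x_i^T\hat\theta(\beta)|\le1\quad\text{and}\quad\beta_i\,x_i^T\hat\theta(\beta)=|\beta_i|.\tag{1}$$

A vector of $\mathbb R^{\mathcal A}$ lies in $S_{\mathcal A}$ exactly when (1) holds for all $i\in\mathcal A$. A *coordinate minimization (CM) step* at $i$ minimizes $P$ over $\beta_i$ alone, so its result satisfies (1) at $i$. A *sweep* over $\mathcal A$ makes one CM step at each of its members.

Strict inequality in (1) forces $\beta_i=0$. Safe screening (El Ghaoui et al., 2012) verifies this inequality throughout a region containing the dual optimum. Fercoq et al. (2015) and Ndiaye et al. (2017) obtain such a region from the duality gap. They show that, with a convergent solver, it eventually identifies the tight dual constraints.

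### 1.2 Working Set Methods

Adding violated constraints and dropping slack ones is a classical strategy (Geoffrion, 1966; Topkis, 1970). So is proving termination from a monotone objective and the finiteness of the family of active sets (see Goldfarb and Idnani, 1983). Ren et al. use this principle, and so do we.

Later sparse solvers with their own selection rules and analyses include BlitzWS (Johnson and Guestrin, 2018), which allows approximate sub-problem solutions, and Thunder (Ren et al., 2020), a successor of SAIF. Cheng and Wong (2025) analyze a method that adds and drops features between exact solves. For the SAIF theorem itself, the only earlier proof we know is the original one.

### 1.3 Our Contributions

The original proof starts from a four-part theorem on the dual sub-problems. It treats violated and exactly tight constraints separately, proves convergence through a limit of dual feasible regions, and then deduces finite convergence by counting. Duality and the gap ball are imported. The inner solver is treated through a linear convergence theorem and a perturbation estimate for the rescaled residual.

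Our entire proof consists of Lemma 1, Lemma 2 and Theorem 1. Beyond (1), it uses only the decrease of a smooth function under a gradient step.

- Lemma 1 gives strong duality, uniqueness of the dual optimum, the gap ball and the progress of a CM step.
- Lemma 2 bounds the gap directly, without a convergence rate or convergence of the iterates.
- Theorem 1 uses one potential for both operations and for both violated and tight constraints. Finite convergence comes first, so the limiting argument disappears.

Theorems 2 and 3 are additions that the main proof does not use.

## 2. SAIF for LASSO

### 2.1 Dual Variable Range Estimation

Put $c=\lambda^2/(2\alpha)$. The following is the standard lower bound for smooth convex functions (Nesterov, 2004, Theorem 2.1.5), written for LASSO. Tran et al. (2023) use inequalities of this kind to construct safe balls.

**Lemma 1** *For all $\beta\in\mathbb R^p$ and $\theta\in\mathbb R^n$,*

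$$P(\beta)-D(\theta)\ \ge\ c\|\hat\theta(\beta)-\theta\|^2+\lambda\sum_i\big(|\beta_i|-\beta_i\,x_i^T\theta\big),\tag{2}$$

*with equality when $\theta=\hat\theta(\beta)$.*

**Proof:** Let $g(z)=\mathbf f(z)+\lambda\theta^Tz$, so that $D(\theta)=\inf g$. At $z=X\beta$ we have $g'(z)=\lambda(\theta-\hat\theta(\beta))$, and (2) reads $g(z)-\inf g\ge\|g'(z)\|^2/(2\alpha)$. The step from $z$ to $z-g'(z)/\alpha$ already achieves this decrease. If $g'(z)=0$, both sides vanish by convexity. (Q.E.D.)

For $\beta\in\mathbb R^{\mathcal A}$ and $\theta\in\Omega_{\mathcal A}$, the sum in (2) is nonnegative, so

$$P(\beta)-D(\theta)\ge c\|\hat\theta(\beta)-\theta\|^2.\tag{3}$$

If $\beta\in S_{\mathcal A}$, then (1) and the equality case give $\hat\theta(\beta)\in\Omega_{\mathcal A}$ and $D(\hat\theta(\beta))=P(\beta)$. By (3), $\hat\theta(\beta)$ is the unique dual optimum. We denote it by $\theta_{\mathcal A}$; it is the same for all $\beta\in S_{\mathcal A}$.

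Call $|x_i^T\theta_{\mathcal A}|$ the *score* of feature $i$ at $\mathcal A$. Following Ren et al., write $\theta^*=\theta_{\mathcal F}$ and $\bar{\mathcal A}=\{i:|x_i^T\theta^*|=1\}$.

Given an active set $\mathcal A_t$ and an iterate $\beta_t\in\mathbb R^{\mathcal A_t}$, put $\theta_t^*=\theta_{\mathcal A_t}$ and

$$\tau_t=\frac1{\max\{1,\ \max_{i\in\mathcal A_t}|x_i^T\hat\theta(\beta_t)|\}},\qquad\theta_t=\tau_t\hat\theta(\beta_t),\qquad G_t=P(\beta_t)-D(\theta_t).$$

Empty maxima are zero. The *gap ball* has center $\theta_t\in\Omega_{\mathcal A_t}$ and radius $r_t=\sqrt{G_t/c}$. By (3),

$$\beta\in\mathbb R^{\mathcal A_t}\ \text{ and }\ P(\beta)\le P(\beta_t)\quad\Longrightarrow\quad\|\hat\theta(\beta)-\theta_t\|\le r_t.\tag{4}$$

In particular, the gap ball contains $\theta_t^*$.

### 2.2 ADD and DEL Operations

Features outside the current active set are called *remaining*.

> **Algorithm 1: SAIF (Ren et al., 2018).** Start from any $\mathcal A_0$ and any vector in $\mathbb R^{\mathcal A_0}$, with ADD switched on. In round $t=0,1,\dots$:
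>
> 1. Make one or more sweeps over $\mathcal A_t$, obtaining $\beta_t$.
> 2. Let $B_t$ be the gap ball, or any ball of no larger radius that contains $\theta_t^*$. Let $\ell_i$ and $u_i$ be the minimum and maximum of $|x_i^T\theta|$ on $B_t$.
> 3. If ADD is off and $G_t<\epsilon$, return $\beta_t$.
> 4. **DEL.** Remove each active $i$ with $u_i<1$, and set its coefficient to zero.
> 5. **ADD** (if on). If $u_i<1$ for every remaining $i$, switch ADD off. Otherwise add a remaining $i$, with coefficient zero, if
> $$\ell_i>u_j\quad\text{for every other remaining }j.\tag{5}$$

Scores lie between $\ell_i$ and $u_i$. Thus DEL removes only features of score below 1, and (5) selects a remaining feature of highest score. We also allow ADD to move a whole batch, provided that the batch contains a remaining feature of highest score. Such an ADD may be made even when (5) fails. An *operation* is a DEL or an ADD that moves at least one feature.

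### 2.3 Implementation

The original proof relies on two conventions, which we make explicit. Appendix A shows that the theorem is false without either one.

**Ties.** Test (5) cannot pass when the highest remaining score is shared. Ren et al. take for granted in their proof that a highest-scoring feature can be added. We need only the following.

> **(T)** The run does not stay forever at one active set whose highest remaining score is at least 1 and is shared by several features.

Without ties, (T) is automatic. In general it can be enforced by adding all remaining $i$ with $u_i\ge\max_{j\text{ remaining}}\ell_j$ after a fixed number of rounds without an operation.

**Valid balls.** The analysis of Ren et al. assumes $\theta_t^*\in B_t$, as we do. Their implementation initially shrinks the radius by a factor $\delta<1$, which is meant to grow to 1. Our starting state is arbitrary, so our results apply from the first round with $\delta=1$.

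## 3. Convergence Analysis

We study the infinite run obtained with $\epsilon=0$. A run with $\epsilon>0$ is an initial segment of it.

### 3.1 Algorithm Properties

#### 3.1.1 Coordinate Minimization

**Lemma 2** *Suppose that, from some round on, every change of the primal vector is a CM step. Then $G_t\to0$. In particular, this holds if there are only finitely many operations.*

**Proof:** Let a CM step at $i$ take $\beta$ to $\beta'$. Apply Lemma 1 with $\theta=\hat\theta(\beta')$ to both vectors, and subtract the equality for $\beta'$ from the inequality for $\beta$. The summands other than the $i$th cancel. By (1), the $i$th is zero for $\beta'$ and nonnegative for $\beta$. Hence

$$P(\beta)-P(\beta')\ge c\|\hat\theta(\beta)-\hat\theta(\beta')\|^2.$$

Since $P\ge0$, the change of the residual in one step tends to zero.

Each $i\in\mathcal A_t$ satisfied (1) at its last update, fewer than $p$ steps before $\beta_t$ was reached, and its coefficient has not changed since. So there are nonnegative numbers $\eta_t\to0$ such that, for all $i\in\mathcal A_t$,

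$$|x_i^T\hat\theta(\beta_t)|\le1+\eta_t,\qquad|\beta_{t,i}|-\beta_{t,i}\,x_i^T\hat\theta(\beta_t)\le\eta_t|\beta_{t,i}|.$$

The first bound gives $1-\tau_t\le\eta_t$. The second, with the equality case of Lemma 1, gives $P(\beta_t)-D(\hat\theta(\beta_t))\le\eta_tP(\beta_t)$. Concavity and $D(0)\ge0$ give $D(\theta_t)\ge\tau_tD(\hat\theta(\beta_t))$. Therefore

$$G_t\le(1-\tau_t)P(\beta_t)+\tau_t\big[P(\beta_t)-D(\hat\theta(\beta_t))\big]\le2\eta_tP(\beta_t).$$

This tends to zero because $P(\beta_t)$ is eventually nonincreasing. (Q.E.D.)

#### 3.1.2 Finite Convergence

The following is Theorem 3 of Ren et al. (2018).

**Theorem 1** *Consider a run of SAIF satisfying (T), and choose any $\beta_t^*\in S_{\mathcal A_t}$.*

*a) If $\bar{\mathcal A}\not\subseteq\mathcal A_t$, the run leaves $\mathcal A_t$ and never returns to it.*

*b) $\theta_t^*\to\theta^*$ and $\operatorname{dist}(\beta_t^*,S_{\mathcal F})\to0$.*

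*c) There is a $T$ such that $\theta_t^*=\theta^*$ and $\beta_t^*\in S_{\mathcal F}$ for all $t\ge T$.*

**Proof:** Define

$$W(\mathcal A)=\{i\notin\mathcal A:|x_i^T\theta_{\mathcal A}|\ge1\},\qquad\Phi(\mathcal A)=\big(v(\mathcal A),\,|W(\mathcal A)|\big),$$

and order these pairs lexicographically. Call $\mathcal A$ *complete* if $W(\mathcal A)$ is empty. In that case every $\beta\in S_{\mathcal A}$ satisfies (1) on all of $\mathcal F$, so

$$S_{\mathcal A}\subseteq S_{\mathcal F},\qquad\theta_{\mathcal A}=\theta^*,\qquad\bar{\mathcal A}\subseteq\mathcal A.\tag{6}$$

The complete sets are thus exactly those at which $\Phi$ takes its least value, $(v(\mathcal F),0)$.

*No operation increases $\Phi$, and an ADD at an incomplete set decreases it.* Let an operation take $\mathcal A$ to $\mathcal A'$, and let $\beta\in S_{\mathcal A}$. By (1), $\beta$ vanishes on features of score below 1. Hence $\beta\in\mathbb R^{\mathcal A'}$ and $v(\mathcal A')\le v(\mathcal A)$. If the inequality is strict, $\Phi$ decreases. Otherwise $\beta\in S_{\mathcal A'}$, so $\theta_{\mathcal A'}=\hat\theta(\beta)=\theta_{\mathcal A}$ and no score changes. (This is always so for DEL, and hence $B_t$ is still valid in step 5.) With the scores fixed, DEL leaves $W$ unchanged. ADD can only shrink $W$, and it does so if $W$ is nonempty, since it takes a remaining feature of highest score.

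*The run leaves every incomplete set.* ADD is switched off only at a complete set, and all later sets are then complete because $\Phi$ cannot increase. Suppose that the run stays forever at an incomplete set. Then ADD stays on, and by Lemma 2 both $\ell_i$ and $u_i$ tend to the score of $i$. The highest remaining score is at least 1, so by (T) it belongs to a single feature. That feature eventually passes (5), a contradiction.

A return to an incomplete set would require an ADD while $\Phi$ stays constant above its least value, which is impossible. By (6), this proves a). There are finitely many incomplete sets, so $\mathcal A_t$ is complete for all large $t$. Now (6) gives c), and c) gives b). (Q.E.D.)

**Remark 1** *The original proof counts one step per operation. With that indexing, a) says that $\mathcal A_{t'}\ne\mathcal A_t$ for all $t'>t$. Part b) uses a distance because primal solutions need not be unique. Every limit point of $\beta_t^*$ lies in the closed set $S_{\mathcal F}$.*

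#### 3.1.3 Termination and the Relaxed ADD Operation

Call an ADD *relaxed* if its batch contains a maximizer of $|x_i^T\theta|$ over the remaining features for *some* $\theta\in B_t$. We still require an ADD whenever step 5 calls for one.

This covers the batch rule in Algorithm 2 of Ren et al., whose first choice is a maximizer at the center of the ball. It also covers their printed form of (5), which has $\big||x_i^T\theta_t|-\|x_i\|r_t\big|$ in place of $\ell_i$. Their proof treats this quantity as a lower bound for the score, which can fail if the inner difference is negative. It is always at most $u_i$, however, so a feature passing their test is a maximizer at the point where $u_i$ is attained.

**Theorem 2** *Let $B_t$ be the gap ball, allow relaxed ADD operations, and assume (T).*

*a) Every DEL is a sequence of CM steps, and $G_t\to0$.*

*b) For all large $t$, ADD is off, $\mathcal A_t=\bar{\mathcal A}$, $\theta_t^*=\theta^*$ and $S_{\mathcal A_t}\subseteq S_{\mathcal F}$.*

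*c) For every $\epsilon>0$, SAIF stops and returns a vector $\beta$ with $P(\beta)-v(\mathcal F)<\epsilon$.*

**Proof:** a) Let $i\in\mathcal A_t$ have $u_i<1$, and let $\beta\in\mathbb R^{\mathcal A_t}$ satisfy $P(\beta)\le P(\beta_t)$. A CM step at $i$ gives $\beta'\in\mathbb R^{\mathcal A_t}$ with $P(\beta')\le P(\beta_t)$. By (4), $\hat\theta(\beta')\in B_t$. Thus $|x_i^T\hat\theta(\beta')|<1$, and (1) forces $\beta_i'=0$. Setting the deleted coefficients to zero one at a time is therefore a sequence of CM steps, and Lemma 2 applies.

b) Over all active sets, the scores take finitely many values. Since $r_t\to0$, for large $t$ every point of $B_t$ correctly orders any two features with different scores. From then on, every relaxed ADD takes a remaining feature of highest score, and the proof of Theorem 1 shows that $\mathcal A_t$ is eventually complete. So (6) holds for large $t$. Using $r_t\to0$ again, eventually $u_i<1$ exactly for $i\notin\bar{\mathcal A}$. Then DEL leaves $\bar{\mathcal A}$, and ADD is switched off if it is still on.

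c) The stopping test eventually passes by a) and b). Whenever it passes, ADD is off, so $\mathcal A_t$ is complete. Hence $v(\mathcal F)=v(\mathcal A_t)\ge D(\theta_t)>P(\beta_t)-\epsilon$. (Q.E.D.)

### 3.2 Complexity Analysis

Because DEL never increases $P$, the running time bound in Theorem 5 of Ren et al. also has a short proof. Like theirs, the bound is expressed through quantities observed along the run.

Take a run as in Theorem 2, with $\mathcal A_0$ nonempty. The *error* of a state $(\mathcal A,\beta)$ is $P(\beta)-v(\mathcal A)$. The ADD operations cut the run, up to its last operation, into stages $1,\dots,m$, the last of which may be empty. Stage $d$ begins with $p_d$ active features and error $a_d$, and ends with error $b_d$. We assume $b_d>0$, as the logarithms in the original bound also require.

Let $p_A\ge m-1$ be the number of features added, counted with repetition. Put $p_0=0$, $\log_+=\max\{\log,0\}$, and

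$$\bar p=\max_dp_d,\qquad\varepsilon_D=b_m,\qquad\bar Q=\prod_{d=1}^ma_d^{(p_d-p_{d-1})/p_m},\qquad\mu=\max_{d<m}\log\frac{a_{d+1}}{b_d}.$$

Here $\mu\ge0$, because ADD cannot lower the error.

**Theorem 3** *Suppose that $\beta\mapsto\mathbf f(X\beta)$ is $\gamma$-strongly convex with an $\bar L$-Lipschitz gradient on each $\mathbb R^{\mathcal A_t}$. For $\varepsilon>0$, the number of sweeps needed to reach $P(\beta)-v(\mathcal F)\le\varepsilon$ is at most*

$$1+\frac{2\bar L^2}{\gamma^2}\Big(\bar p\log_+\frac{\bar Q}{\varepsilon_D}+\mu\,\bar p\,p_A+|\bar{\mathcal A}|\log_+\frac{\varepsilon_D}{\varepsilon}\Big).$$

The proof is in Appendix B. With $\Theta(p)$ sweeps per round, the $O(np)$ cost of the tests is absorbed by the sweeps. The running time is then of the order of this bound times the cost of one sweep.

**Remark 2** *This statement differs from the printed one in three ways. We display $\mu$, which the original proof absorbs into the $O(\cdot)$. We keep in $\bar Q$ the first-stage factor, which that proof drops. Finally, $\gamma$ measures strong convexity in $\beta$, which is how that proof uses it. Strong convexity of $\mathbf f$ alone cannot give an absolute constant: replacing $(X,\lambda)$ by $(sX,s\lambda)$ only rescales the iterates, but would multiply $\bar L^2/\gamma^2$ by an arbitrarily small $s^2$.*

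## 4. Conclusions

The safe guarantee of SAIF follows from one smoothness inequality and one potential, which records the sub-problem value and the number of remaining features with score at least 1. No convergence rate, strong convexity or uniqueness of the primal solution is needed. With gap balls, every change that SAIF makes to the primal vector is a CM step, and this extends finite convergence to the relaxed ADD rule.

## Appendix A. The Two Conventions Are Necessary

Take $\mathbf f(z)=\frac12\|z-y\|^2$ and $\lambda=1$, with

$$y=(100,4,4),\qquad x_1=(1,0,0),\qquad x_2=(-1,1,0),\qquad x_3=(-1,0,1).$$

Use single-feature ADD operations and one sweep per round, in increasing order of the indices.

**Ties.** On $\{1\}$, one sweep gives the exact solution $(99,0,0)$, with residual $(1,4,4)$ and gap zero. Features 2 and 3 both have score 3, so neither passes (5). Unless the tie is broken, the run stays at this non-optimal set.

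**Valid balls.** Ren et al. initialize $\delta=\lambda/\|X^Ty\|_\infty=1/100$. They raise it only when every remaining feature has $u_i<1$ on the shrunken ball.

Start from $\{1,2\}$ and $\beta=(99,0,0)$. One sweep gives

$$\beta_t=(99,1,0),\qquad\hat\theta(\beta_t)=(2,3,4),\qquad\theta_t=(1,\tfrac32,2),\qquad G_t=\tfrac{33}8.$$

The values $|x_i^T\theta_t|$ are $1,\frac12,1$, and $\delta r_t\|x_i\|<0.05$ for all $i$. Hence feature 2 is deleted, $\delta$ is not raised, and feature 3 is added. The new state is $\{1,3\}$ with $\beta=(99,0,0)$.

By symmetry the run cycles, and $\theta_t^*$ alternates between $(1,2,4)$ and $(1,4,2)$. Neither point lies in $\Omega_{\mathcal F}$.

## Appendix B. Proof of Theorem 3

We first bound the progress of one sweep by the standard descent argument (see Li et al., 2017). Put $\kappa=\bar L^2/\gamma^2\ge1$. Let a sweep over $\mathcal A\neq\emptyset$ take $\beta$ to $\beta'$, and the error from $Q$ to $Q'$. Strong convexity along each coordinate gives

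$$Q-Q'\ge\tfrac\gamma2\|\beta-\beta'\|^2.$$

Coordinate $i$ satisfied (1) when it was updated. Since then, the $i$th partial derivative of the loss has changed by at most $\bar L\|\beta-\beta'\|$. So the restriction of $P$ to $\mathbb R^{\mathcal A}$ has a subgradient $w$ at $\beta'$ with $\|w\|^2\le|\mathcal A|\bar L^2\|\beta-\beta'\|^2$. By strong convexity,

$$Q'\le\frac{\|w\|^2}{2\gamma}\le\kappa|\mathcal A|(Q-Q'),\qquad\text{whence}\qquad Q'\le Q\,e^{-1/(2\kappa|\mathcal A|)}.$$

DEL preserves $v$ and, by Theorem 2-a), does not increase $P$. Thus stage $d$ contains at most $2\kappa p_d\log(a_d/b_d)$ sweeps. Summation by parts gives

$$\sum_{d=1}^mp_d\log\frac{a_d}{b_d}=p_m\log\frac{\bar Q}{\varepsilon_D}+\sum_{d=1}^{m-1}p_d\log\frac{a_{d+1}}{b_d}\le\bar p\log_+\frac{\bar Q}{\varepsilon_D}+\mu\,\bar p\,p_A.$$

After stage $m$, the active set is $\bar{\mathcal A}$ and $v(\bar{\mathcal A})=v(\mathcal F)$, by Theorem 2-b). A further $\lceil2\kappa|\bar{\mathcal A}|\log_+(\varepsilon_D/\varepsilon)\rceil$ sweeps bring the error to at most $\varepsilon$. (Q.E.D.)

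## References

S.-W. Cheng and M. T. Wong. A dynamic working set method for compressed sensing. arXiv:2505.09370, 2025.

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 8(4), 2012.

O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. In *ICML*, 2015.

A. M. Geoffrion. Direct reduction of large concave programs. Working Paper 111, Western Management Science Institute, UCLA, 1966.

D. Goldfarb and A. Idnani. A numerically stable dual method for solving strictly convex quadratic programs. *Mathematical Programming*, 27, 1983.

T. B. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.

X. Li, T. Zhao, R. Arora, H. Liu, and M. Hong. On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. arXiv:1607.02793, revised 2017.

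E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *Journal of Machine Learning Research*, 18(128), 2017.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Ren, J. Z. Huang, S. Huang, and X. Qian. Safe active feature selection for sparse learning. arXiv:1806.05817, 2018.

S. Ren, W. Zhao, and P. Li. Thunder: a fast coordinate selection solver for sparse learning. In *NeurIPS*, 2020.

D. M. Topkis. Cutting-plane methods without nested constraint sets. *Operations Research*, 18(3), 1970.

T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet. One to beat them all: "RYU", a unifying framework for the construction of safe balls. arXiv preprint, 2023.
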